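\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\FSR}{\mathrm{FSR}}
\newcommand{\FSP}{\mathrm{FSP}}
\newcommand{\dFWER}{\mathrm{dFWER}}

\title{Control of Sign Errors under Arbitrary Gaussian Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-sided rejection is almost always reported together with the sign of the estimate, although the guarantee of a multiple testing procedure concerns only the parameters that equal zero. Shaffer proved in 1980 that Holm's procedure also controls sign errors for independent normal statistics, and the case of general correlations has remained open. We settle it. For jointly normal estimates with any covariance matrix, and with a common scale that is known or independently estimated, the probability that Holm's procedure rejects a true null or reports a wrong sign is at most the nominal level. This covers every finite family of contrasts in a normal linear model, including all pairwise comparisons and comparisons with a control.

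We also ask when control of the false discovery rate (FDR) carries over to the false sign rate (FSR). For independent statistics, we give a necessary and sufficient condition on the noise for every FDR procedure to control the FSR of nonzero parameters at half its level. Under arbitrary Gaussian dependence, we prove FSR control for offline and online closed procedures based on weighted averages of a common two-sided e-value. Last, we show that normal marginals are not enough: without joint normality, Holm's procedure can exceed its level by an unbounded factor.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a trial compares ten treatments with a shared control. The analyst computes ten two-sided $t$-tests and applies the procedure of \citet{holm}, comparing the smallest $p$-value with $\alpha/10$, the next with $\alpha/9$, and so on until the first failure. The report then lists which treatments are better than the control and which are worse. Is every statement in the report correct with probability at least $1-\alpha$?

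The usual proof does not say so. It justifies the relaxed thresholds by noting that each correct rejection leaves one fewer hypothesis that could be null. But a treatment with a small positive effect is not null, and it can still be declared harmful. If no effect is exactly zero, the usual guarantee is empty, while ten sign errors remain possible.

\citet{wr} encounter the same gap in online testing. They observe that attaching signs to the rejections of an online FDR procedure need not automatically control the FSR. For LORD++ with independent statistics they close the gap, by exhibiting sign-determining confidence intervals that reproduce its rejections. Their argument uses the fact that LORD++ charges its error budget for every hypothesis. The difficult procedures are those that withhold or refund the charge when a hypothesis looks non-null. Holm's procedure is the classical example, and adaptive online procedures such as SAFFRON \citep{saffron} are recent ones.

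The question for stepwise procedures goes back to \citet{mpg}. \citet{shaffer} proved that Holm's procedure controls sign errors for independent statistics under a condition that includes the normal family, and gave a counterexample with Cauchy statistics. \citet{finner} extended the positive result to a broad class of stepwise procedures; see that paper also for independent numerators that share a variance estimate. \citet{guoromano} and \citet{ggr} obtained results under particular forms of dependence. In a numerical study, \citet{wbt} found no excess error in typical multivariate $t$ applications, but did find it for some closed tests of nearly collinear contrasts. To our knowledge, no proof for Holm's procedure with general correlations has been given. One can obtain a guarantee by treating the problem as $2m$ one-sided tests \citep[see][]{bauer}. However, Holm's procedure applied to these never uses a two-sided level above $2\alpha/(m+1)$, so most of the benefit of stepping down is lost.

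Our main result, Theorem~\ref{thm:holm}, shows that Holm's procedure needs no modification, whatever the correlations, the number of hypotheses, the degrees of freedom and the level. The proof borrows a step from post-selection inference. We condition on a line through the observation \citep{lee}, and compare two normal tail areas along it. \citet{sood} uses this step to verify a single selected ranking, following \citet{gm} and \citet{hf}. In our problem many errors are possible at once, and the threshold at which each occurs is random. The new ingredient is a way of dividing the level $\alpha$ among the coordinates, at every point of the sample space, so that each line receives enough to pay for its own errors.

\smallskip
Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:indep} treats independent statistics. Section~\ref{sec:holm} proves the main result and can be read directly after Section~\ref{sec:setup}. Section~\ref{sec:online} turns to the FSR and to online procedures under dependence. Section~\ref{sec:counter} shows that joint normality cannot be dropped, and Section~\ref{sec:discussion} lists what remains open.

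\section{Problem Setup}\label{sec:setup}

Let $\theta\in\R^m$ be fixed and unknown. Except in Sections~\ref{sec:indep} and~\ref{sec:counter}, the test statistics are
\begin{equation}\label{eq:model}
T_i=X_i/\hat\sigma,\qquad X\sim N(\theta,\Sigma),\qquad \Sigma_{ii}=1,
\end{equation}
where $\hat\sigma>0$ is independent of $X$ and has a known distribution. The correlation matrix $\Sigma$ may be unknown and singular. Taking $\hat\sigma\equiv1$ gives $z$-tests. Taking $\nu\hat\sigma^2\sim\chi^2_\nu$ gives the usual $t$-tests of any $m$ nonzero estimable linear functions in a normal linear model.

Let $\bar\Phi$ be the standard normal upper tail, and put
\[
q(x)=2\bar\Phi(x),\qquad Q(t)=\E\,q(t\hat\sigma).
\]
The two-sided $p$-value for $H_i:\theta_i=0$ is $P_i=Q(|T_i|)$. Log-concavity of $\bar\Phi$ gives
\begin{equation}\label{eq:tail}
\bar\Phi(a+d)\le q(d)\,\bar\Phi(a)\qquad\text{for all }a,d\ge0.
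\end{equation}

\subsection{Error metrics}

A procedure outputs a rejection set $R\subseteq[m]=\{1,\dots,m\}$. For each $i\in R$, it declares that $\theta_i$ is nonzero and has the sign of $X_i$. The declaration is false if $i$ belongs to
\[
W(X),\qquad\text{where } W(x)=\{i:\theta_ix_i\le0\}.
\]
We study the directional familywise error rate and the false sign rate,
\[
\dFWER=\Pr\{R\cap W(X)\ne\varnothing\},\qquad
\FSR=\E[\FSP],\qquad \FSP=\frac{|R\cap W(X)|}{|R|\vee1}.
\]
Both count every rejection of a true null as an error, so they dominate the ordinary FWER and FDR. They are sometimes called mixed directional error rates \citep{by}. Our FSR also dominates that of \citet{wr}, who group zero with the negative values.

\subsection{Main objective}

We want to bound these quantities by $\alpha$ for procedures that were designed only to control the FWER or the FDR at level $\alpha$. The obstacle is that the true nulls form a fixed set, whereas $W(X)$ is random and depends on the statistics being tested.

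\section{An argument based on independence}\label{sec:indep}

In this section $X_i=\theta_i+\varepsilon_i$. The $\varepsilon_i$ are independent with a common positive density that is even and nonincreasing on $[0,\infty)$. Write $\bar F$ for its upper tail, and let $P_i=2\bar F(|X_i|)$.

Call a map from $p$-values to rejection sets \emph{valid at level $\alpha$} if its FDR is at most $\alpha$ whenever the $p$-values are independent and the null ones are superuniform. An online procedure stopped at a fixed time $m$ is one such map.

\begin{theorem}\label{thm:indep}
The following are equivalent.
\begin{enumerate}
\item[(a)] For all $m$, all $\alpha\in(0,1)$ and all $\theta$ with no zero entries, every procedure valid at level $\alpha$ has $\FSR\le\alpha/2$.
\item[(b)] For all $a,x,y>0$,
\[
\frac{\bar F(a+x)}{\bar F(x)}\le\frac{\Pr\{|a+\varepsilon_1|<y\}}{\Pr\{|\varepsilon_1|<y\}}.
\]
\end{enumerate}
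Under (b), every valid procedure also has $\FSR\le\alpha$ for all $\theta$. Every log-concave density of the above kind satisfies (b).
\end{theorem}

\begin{proof}
Let $\lambda_i$ be the law of $P_i$, and let $\kappa_i(B)=\Pr\{P_i\in B,\ i\in W(X)\}$. If $\theta_i\ne0$, then $2\kappa_i\le\lambda_i$ by unimodality. Condition (b) with $a=|\theta_i|$ says that there is a $\pi\in(0,1]$ with
\[
2\kappa_i[0,t]\le\pi t\quad\text{and}\quad\lambda_i(t,1]\ge\pi(1-t)\qquad\text{for all }t\in(0,1).
\]
Let $\eta_i$ equal $2\kappa_i$ on $[0,u]$ and $\lambda_i$ on $(u,1]$, with $u$ chosen to give total mass $\pi$. Then $2\kappa_i\le\eta_i\le\lambda_i$. Moreover $\eta_i[0,t]\le\pi t$, by the first inequality when $t\le u$ and by the second when $t>u$. If $\theta_i=0$, put $\eta_i=\lambda_i=\kappa_i$.

Construct independent pairs $(P_i,L_i)$, with $L_i\in\{0,1\}$ and $\Pr\{P_i\in B,L_i=1\}=\eta_i(B)$. Given the labels, the $p$-values are independent and those labelled one are superuniform. Validity therefore gives
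\[
\sum_i\E\left[\frac{L_i\one\{i\in R\}}{|R|\vee1}\right]\le\alpha.
\]
Condition on the $p$-values other than $P_i$ and compare $\kappa_i$ with $\eta_i$. The contribution of $i$ to the FSR is at most the $i$th summand, and at most half of it when $\theta_i\ne0$. This proves both bounds.

Suppose next that (b) fails at $a$, and set every $\theta_i=a$. Dropping subscripts, there are $t,u,\alpha\in(0,1)$ with
\[
\frac{t\,\lambda(u,1]}{1-u}<\alpha\,\lambda[0,t]<2\kappa[0,t].
\]
Put $\delta_m=2\exp(-2m^{1/3})$ and
\[
\widehat V=\frac{t}{1-u}\left(\#\{i:P_i>u\}+m^{2/3}\right)+m^{2/3}.
\]
Reject $\{i:P_i\le t\}$ if $\widehat V\le(\alpha-\delta_m)\#\{i:P_i\le t\}$, and otherwise reject nothing. For any independent $p$-values with superuniform nulls, Hoeffding's inequality shows that at most $\widehat V$ nulls have $P_i\le t$, except with probability $\delta_m$. The procedure is therefore valid. By the law of large numbers, its FSR at our $\theta$ tends to $\kappa[0,t]/\lambda[0,t]>\alpha/2$.

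Finally, log-concavity gives $\bar F(a+x)\le2\bar F(a)\bar F(x)$. Consequently
\[
\Pr\{|a+\varepsilon_1|<y\}\ge2\{\bar F(a)-\bar F(a+y)\}\ge2\bar F(a)\Pr\{|\varepsilon_1|<y\},
\]
and $2\bar F(a)$ lies between the two sides of (b).
\end{proof}

Thus, for independent normal statistics, the transfer asked about by \citet{wr} holds for every valid procedure. The sufficiency argument is close to the conditioning arguments of \citet{zss} and \citet{hs}. Particular procedures were treated by \citet{by} and \citet{lt}.

All of this uses independence in an essential way. Under dependence, conditioning on the signs of the other coordinates can move $X_i$ far in the wrong direction, and its conditional $p$-value is no longer valid. We need a different argument.

\section{Correlated statistics: Holm's procedure}\label{sec:holm}

\subsection{Control of the directional FWER}

\begin{definition}[Holm's procedure]
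Define $0<t_1<\dots<t_m$ by $Q(t_k)=\alpha/k$. When $k$ hypotheses remain, reject the one with the largest $|T_i|$ if $|T_i|\ge t_k$, and otherwise stop.
\end{definition}

\begin{theorem}\label{thm:holm}
In model \eqref{eq:model}, Holm's procedure satisfies $\dFWER\le\alpha$ for every $m$, $\theta$, $\Sigma$, distribution of $\hat\sigma$, and $\alpha\in(0,1)$.
\end{theorem}

\begin{proof}
Given $\hat\sigma=s$, the procedure steps down through the $|X_i|$ with thresholds $st_k$. Put $h_0=0$ and $h_k(s)=k\,q(st_k)$, so that $\E h_k(\hat\sigma)=\alpha$ for $k\ge1$. Lemma~\ref{lem:main} below gives
\[
\dFWER\le\E\,h_{n(X,\hat\sigma)}(\hat\sigma).
\]
Here, for each $x$, the integer $n(x,s)$ is either zero for all $s$, or positive and nondecreasing in $s$. As $X$ and $\hat\sigma$ are independent, it suffices to bound the expectation for a fixed $x$ of the second kind. For such $x$,
\begin{equation}\label{eq:telescope}
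h_{n(x,s)}(s)=h_1(s)+\sum_{k=1}^{m-1}\{h_{k+1}(s)-h_k(s)\}\one\{n(x,s)>k\}.
\end{equation}
The normal hazard rate is increasing and $t_{k+1}>t_k$, so $h_{k+1}/h_k$ decreases in $s$. Hence $h_{k+1}-h_k$ changes sign at most once, from positive to negative. It has mean zero under the law of $\hat\sigma$, so its integral over any upper interval is nonpositive. The set $\{s:n(x,s)>k\}$ is an upper interval or is empty. The expectation of \eqref{eq:telescope} is therefore at most $\E h_1(\hat\sigma)=\alpha$.
\end{proof}

The bound is sharp for every $\Sigma$: take one parameter equal to zero and let the others tend to infinity. The proof rests on the following lemma, which bounds the directional error by a mixture of Bonferroni bounds.

\begin{lemma}\label{lem:main}
Let $X\sim N(\theta,\Sigma)$ with unit variances. Apply the step-down rule to the $|X_i|$ with any thresholds $0<c_1\le\dots\le c_m$, using $c_k$ when $k$ hypotheses remain, and put $c_0=0$. There is a function $n:\R^m\to\{0,\dots,m\}$ such that
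\[
\dFWER\le\E\left[n(X)\,q(c_{n(X)})\right].
\]
If all thresholds are multiplied by $s>0$, the corresponding function $n(x,s)$ is measurable and nondecreasing in $s$, and whether it equals zero does not depend on $s$.
\end{lemma}

To see the idea, take $q(c_k)=\alpha/k$ and divide $\alpha$ equally among the coordinates whose signs are wrong. Suppose that coordinate $j$ is falsely declared at threshold $c_k$. Move $X_j$ towards zero by less than $c_k$, holding the residuals of the other coordinates fixed. The coordinates that were correctly rejected earlier keep their signs, so $j$ has a share of at least $\alpha/k$ along this segment. By \eqref{eq:tail}, the segment has at least $k/\alpha-1$ times the probability of the tail beyond it. This nearly pays for the error. For the exact bound, $j$ must also keep its share far out in the tail, where it may have dragged other coordinates across zero. The next subsection arranges this.

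\subsection{Dividing the level among the coordinates}

Let $\epsilon_i(x)=-\operatorname{sign}(\theta_i)$ if $\theta_i\ne0$. If $\theta_i=0$, let $\epsilon_i(x)=\operatorname{sign}(x_i)$, with $\operatorname{sign}(0)=1$. Define
\[
v_i(x)=\epsilon_i(x)x_i,\qquad
\rho_{ij}(x)=\epsilon_i(x)\epsilon_j(x)\Sigma_{ij},\qquad
K(x,d)=\#\{i:v_i(x)>-d\}.
\]
Thus $v_i$ measures how far coordinate $i$ lies in a wrong direction. The count $K(x,d)$ is lower semicontinuous in $x$, and
\begin{equation}\label{eq:count}
\|x-y\|_\infty\le d\quad\Longrightarrow\quad K(y,0)\le K(x,d).
\end{equation}

If the first false declaration occurs when $k$ hypotheses remain, then $X$ lies in the closed set
\[
\cE_k=\Big\{x:\ \max_iv_i(x)\ge c_k,\quad K(x,c_l)<l\ \text{ for all }k<l\le m\Big\}.
\]
Indeed, for $l>k$ the first $m-l+1$ rejections are correct and have $v_i\le-c_l$. It therefore suffices to bound the probability of $\cE=\bigcup_k\cE_k$. Every $x\in\cE_k$ satisfies
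\begin{equation}\label{eq:structure}
K(x,c_k)\le k,\qquad c_{K(x,d)}\le\max(c_k,d)\quad\text{for all }d\ge0.
\end{equation}
The first inequality follows by taking $l=k+1$, and is trivial if $k=m$. For the second, if $l=K(x,d)>k$, then $K(x,c_l)<K(x,d)$, so $c_l<d$.

Fix $b=5/8$. We will use the numerical facts
\begin{equation}\label{eq:numbers}
2q(b)-1>0.063,\qquad 1-q(b/2)>0.245,\qquad q(4b)<0.0125,\qquad e^{-31b^2/8}<0.221.
\end{equation}
The function $2q(c)-1-q(4c)$ vanishes at zero and is positive at $b$. Its derivative has the sign of $2e^{-15c^2/2}-1$, so it first increases and then decreases. Hence
\begin{equation}\label{eq:donor}
2q(c)-1\ge q(4c)\qquad\text{for }0\le c\le b.
\end{equation}

\begin{definition}[Active coordinates and their shares]\label{def:shares}
Fix $y\in\R^m$. A coordinate $j$ with $v_j(y)>0$ is \emph{masked} if some $i$ with $v_i(y)>0$ satisfies both
\begin{align}
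v_j(y)&\le\rho_{ij}(y)\,v_i(y)-b,\label{eq:mask1}\\
c_{K(y,b/2)}&\le v_i(y)+b/2.\label{eq:mask2}
\end{align}
A coordinate is \emph{active} if $v_j(y)>0$ and it is not masked. Let $n=n(y)$ be the number of active coordinates. The \emph{leader} is the smallest index maximizing $v_i(y)$.

Each active coordinate receives the share $w_j(y)=q(c_n)$ and every other coordinate receives zero, with one exception. Let $i$ be the leader. Suppose that $c_n<b$ and that some active $j$ satisfies
\[
v_j(y)\le\rho_{ij}(y)\,v_i(y)-c_n.
\]
The smallest such $j$ is then the \emph{donor}. The leader receives $1$, and the donor receives $2q(c_n)-1$.
\end{definition}

If any $v_i(y)$ is positive, the leader is active and is not the donor, because $|\rho_{ij}|\le1$. The shares are nonnegative, and
\begin{equation}\label{eq:total}
\sum_jw_j(y)=n(y)\,q(c_{n(y)}).
\end{equation}
The thresholds affect masking only through \eqref{eq:mask2}, which becomes harder to satisfy as they grow. Also, $n(y)=0$ exactly when no $v_i(y)$ is positive. This proves the last sentence of Lemma~\ref{lem:main}. The shares depend on $\theta$ and $\Sigma$, but they are used only in the analysis.

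\subsection{Each coordinate pays for its own errors}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
By \eqref{eq:total}, it suffices to show for each $j$ that
\begin{equation}\label{eq:goal}
\Pr\{X\in\cE,\ j\text{ is the leader}\}\le\E\,w_j(X).
\end{equation}
Condition on $\xi=X-\Sigma_{\cdot j}X_j$, which is independent of $X_j$. Then $X$ ranges over a line. The part on which $v_j>0$ consists of one ray if $\theta_j\ne0$, and of two rays if $\theta_j=0$. Parametrize one such ray by $t=v_j>0$:
\[
y(t)=\xi+\epsilon\,t\,\Sigma_{\cdot j},
\]
where $\epsilon$ is the value of $\epsilon_j$ on the ray. Since $|\Sigma_{ij}|\le1$, we have $\|y(t)-y(t')\|_\infty\le|t-t'|$. The conditional law on this ray is a measure $\mu$ with tail $G(t)=\bar\Phi(t+|\theta_j|)$. By \eqref{eq:tail},
\begin{equation}\label{eq:G}
G(t+d)\le q(d)\,G(t)\qquad\text{for }t,d\ge0.
\end{equation}

Let $E$ be the set of $t>0$ for which $y(t)\in\cE$ and $j$ is the leader. We prove
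\begin{equation}\label{eq:ray}
\mu(E)\le\int_0^\infty w_j(y(t))\,d\mu(t).
\end{equation}
Summing over rays and averaging over $\xi$ then gives \eqref{eq:goal}.

Assume that $E$ is nonempty, and put $t^*=\inf E$ and $x=y(t^*)$. By closedness, $x\in\cE_k$ for some $k$, and
\begin{equation}\label{eq:top}
t^*=v_j(x)=\max_iv_i(x)\ge c_k.
\end{equation}
Note that $\mu(E)\le G(t^*)$.

\smallskip
\emph{Step 1: the share of $j$ is at least $q(c_k)$ on $E$.}
Take $t\in E$, and write $y=y(t)$ and $n=n(y)$. If $n\le k$, the claim is immediate. If $n>k$, then $K(x,c_n)<n$, so some coordinate $l$ that is active at $y$ has $v_l(x)\le-c_n$. Necessarily $\theta_l\ne0$. With $\rho=\rho_{jl}(y)$,
\[
0<v_l(y)=v_l(x)+\rho(t-t^*).
\]
It follows that $\rho>0$ and $v_l(y)\le\rho\,v_j(y)-c_n$.

Since $y\in\cE$ and $j$ is its leader, \eqref{eq:structure} applied at $y$ shows that \eqref{eq:mask2} holds with $i=j$. If $c_n\ge b$, then $j$ would mask $l$, which is impossible because $l$ is active. So $c_n<b$, a donor exists, and $w_j(y)=1$.

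\smallskip
\emph{Step 2: below $t^*$, coordinate $j$ can be masked or be the donor only at a distance from $t^*$.}
Let $0<t<t^*$. Suppose that for some $i$ and some $a>0$,
\[
r:=v_i(y(t))>0\qquad\text{and}\qquad t\le\rho r-a,\quad\text{where }\rho=\rho_{ij}(y(t)).
\]
We claim that
\begin{equation}\label{eq:distance}
r>a,\qquad t^*-t\ge\frac{r^2}{r-a}\ge4a.
\end{equation}
The assumption gives $a/r<\rho\le1$. Put $d=t^*-t$. Whether or not $\theta_i$ is zero,
\[
v_i(x)\ge\epsilon_i(y(t))\,x_i=r+\rho d.
\]
By \eqref{eq:top}, $t+d\ge r+\rho d$, and so
\[
(1-\rho)d\ge r-t\ge(1-\rho)r+a.
\]
Therefore $\rho<1$ and $d\ge r+a/(1-\rho)\ge r^2/(r-a)$. The last inequality in \eqref{eq:distance} is $(r-2a)^2\ge0$.

\smallskip
\emph{Step 3: the case in which $j$ is never masked on $(t^*-c_k,t^*)$.}
On this interval $j$ is active, and $n\le k$ by \eqref{eq:count} and \eqref{eq:structure}. If $j$ is not the donor, its share is at least $q(c_n)\ge q(c_k)$. If it is the donor, Step 2 with $a=c_n$ gives $4c_n\le c_k$. By \eqref{eq:donor}, its share is then at least $q(4c_n)\ge q(c_k)$. Combining this with Step 1 and \eqref{eq:G},
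\begin{align*}
\int w_j\,d\mu
&\ge q(c_k)\{\mu(E)+G(t^*-c_k)-G(t^*)\}\\
&\ge q(c_k)\,\mu(E)+\{1-q(c_k)\}\,G(t^*)\ \ge\ \mu(E).
\end{align*}

\smallskip
\emph{Step 4: the case in which $j$ is masked somewhere on $(t^*-c_k,t^*)$.}
Let $t_0>0$ be the supremum of the points in this interval at which $j$ is masked. Step 2 with $a=b$ gives $t_0\le t^*-4b$.

Coordinate $j$ is also masked at $t_0$. To see this, approach $t_0$ through points at which the same $i$ masks $j$. There $v_i\ge b$, so $\epsilon_i$ is eventually constant and \eqref{eq:mask1} passes to the limit. Condition \eqref{eq:mask2} passes to the limit by lower semicontinuity of $K$.

Put $r=v_i(y(t_0))$ and $d=t^*-t_0$. On $(t_0,t_0+b/2)$ coordinate $j$ is active. On the same interval, \eqref{eq:count} gives $n\le K(y(t_0),b/2)$, so $c_n\le r+b/2$ by \eqref{eq:mask2}. The share of $j$ there is thus at least
\[
\omega=\min\{q(r+b/2),\ 2q(b)-1\},
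\]
where the second term covers the case in which $j$ is the donor. By \eqref{eq:G},
\[
\int w_j\,d\mu\ge\omega\,\{1-q(b/2)\}\,G(t_0),\qquad \mu(E)\le q(d)\,G(t_0).
\]
In view of \eqref{eq:numbers}, it remains to check that $q(d)\le0.245\,\omega$.

First, $d\ge4b$, so $q(d)<0.0125<0.245\,\{2q(b)-1\}$. Second, write $r=b(1+u)$ with $u>0$. By \eqref{eq:distance}, $d\ge b(u+2+1/u)$, and hence
\[
d^2-(r+b/2)^2\ge b^2\left(\frac{15}{4}+u+\frac4u+\frac1{u^2}\right)\ge\frac{31}{4}\,b^2.
\]
The function $q(z)e^{z^2/2}$ is a multiple of the Mills ratio, and so is decreasing. Thus
\[
q(d)\le e^{-31b^2/8}\,q(r+b/2)<0.245\,q(r+b/2).
\]
This proves \eqref{eq:ray} in both cases, and with it the lemma.
\end{proof}

\section{The false sign rate and online procedures under dependence}\label{sec:online}

Under general Gaussian dependence, the two-sided Benjamini--Hochberg procedure can fail to control even the FDR \citep{dobriban,lei}. We therefore consider procedures whose FDR guarantee does hold under dependence. Take $\hat\sigma\equiv1$ unless stated otherwise.

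\subsection{Closed procedures based on e-values}

Let $f\ge0$ be even and nondecreasing on $[0,\infty)$, with $\E f(Z)\le1$ for standard normal $Z$. Then $f(X_i)$ is an e-value for $H_i$. For $J\subseteq[m]$, put
\[
e_J=\sum_{i\in J}a_i(J)f(X_i),\qquad a_i(J)\ge0,\qquad\sum_{i\in J}a_i(J)\le1.
\]
We assume that the weights are deterministic and \emph{monotone}, meaning that $a_i(J')\le a_i(J)$ whenever $i\in J\subseteq J'$. The e-closure principle \citep{closure} allows any rejection set satisfying
\begin{equation}\label{eq:closure}
\frac{|R\cap J|}{|R|\vee1}\le\alpha\,e_J\qquad\text{for all }J\subseteq[m].
\end{equation}
FDR control follows by taking $J$ to be the set of true nulls. Equal weights give the closed e-BH procedure.

\begin{theorem}\label{thm:closure}
For every $\theta$ and $\Sigma$, the expectation of the largest $\FSP$ among the sets $R$ satisfying \eqref{eq:closure} is at most $\alpha$. In particular, every procedure that outputs such a set has $\FSR\le\alpha$.
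\end{theorem}

\begin{proof}
By \eqref{eq:closure}, $\FSP\le\alpha e_J$ for every $J\supseteq W(X)$. Now apply Lemma~\ref{lem:evalue}.
\end{proof}

\begin{lemma}\label{lem:evalue}
For every $\theta$ and $\Sigma$, $\ \E\big[\min_{J\supseteq W(X)}e_J\big]\le1$.
\end{lemma}

The idea is to add the noise gradually. A coordinate joins $W$ only by passing through zero, where its conditional expected e-value is as small as possible. Moving weight to it at that moment cannot increase the weighted average.

\begin{proof}
We may assume that $f$ is bounded and smooth, with bounded second derivative. Indeed, a general $f$ is the almost everywhere limit of such functions that are even, nondecreasing on $[0,\infty)$ and between $0$ and $f$, and Fatou's lemma applies.

Let $Y(s)$ be a Brownian motion with covariance $\Sigma$ started at $\theta$, so that $Y(1)$ has the law of $X$. Put $f_s(y)=\E f(y+\sqrt{1-s}\,Z)$. Each $f_s(Y_i(s))$ is a martingale, and $f_s(0)$ is nonincreasing in $s$. The function $f_s$ is even and is minimized at zero, so for some constant $C$,
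\[
0\le f_s(y)-f_s(0)\le Cy^2\qquad\text{for all }s\text{ and }y.
\]
For fixed $J$, the process
\[
u_J(s)=f_s(0)+\sum_{i\in J}a_i(J)\{f_s(Y_i(s))-f_s(0)\}
\]
is a supermartingale, because the weights sum to at most one. Define
\[
U(s)=\min_{J\supseteq W(Y(s))}u_J(s).
\]
The set $W(\theta)$ consists of the true nulls, so $U(0)\le f_0(0)\le1$. Also $u_J(1)\ge e_J$ when $X=Y(1)$. It is enough to show that $\E U(1)\le U(0)$.

Divide $[0,1]$ into steps of length $h$. Let $J$ attain $U(s)$, and put $J'=J\cup W(Y(s+h))$ and $\Delta=Y(s+h)-Y(s)$. Each $j\in J'\setminus J$ has reached or crossed zero, so both $|Y_j(s)|$ and $|Y_j(s+h)|$ are at most $|\Delta_j|$. By monotonicity of the weights,
\[
U(s+h)\le u_{J'}(s+h)\le u_J(s+h)+C\sum_j\Delta_j^2\,\one\{|Y_j(s)|\le|\Delta_j|\}.
\]
The set $J$ is determined at time $s$, so $\E u_J(s+h)\le\E U(s)$. For $s>0$, the variable $Y_j(s)$ is independent of $\Delta_j$ and has density at most $(2\pi s)^{-1/2}$. Each summand above then has expectation at most $2h^{3/2}s^{-1/2}$. For $s=0$, its expectation is at most $h$. Summing over the steps gives
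\[
\E U(1)\le U(0)+Cm(h+4\sqrt h).
\]
Letting $h\to0$ completes the proof.
\end{proof}

\subsection{Two online procedures}

Suppose now that $X_1,X_2,\dots$ is an arbitrary Gaussian sequence with unit variances. Fix nonincreasing $\gamma_l\ge0$ with $\sum_l\gamma_l\le1$, and take
\[
a_i(J)=\gamma_{|J\cap[i]|}.
\]
Start with $R=\varnothing$. At time $t$, add $t$ to $R$ if the enlarged set satisfies \eqref{eq:closure} for all $J\subseteq[t]$. This is an online closed procedure of the kind developed for FDR control by \citet{xfr}.

\begin{corollary}
This procedure satisfies $\E[\sup_t\FSP(t)]\le\alpha$ for every mean sequence and every correlation structure.
\end{corollary}

\begin{proof}
The weights are monotone, and $e_J\ge e_{J\cap[t]}$ for every finite $J$. Hence every rejection set produced by time $m$ satisfies \eqref{eq:closure} for all $J\subseteq[m]$. Apply Theorem~\ref{thm:closure} and let $m\to\infty$.
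\end{proof}

The fixed-sequence procedure tests $H_1,H_2,\dots$ in order, each at the full level $\alpha$, and stops at the first failure. \citet{ggr} showed that it can lose directional control under dependence, and that it retains control under additional assumptions of independence or positive dependence. For jointly normal statistics, no assumption on the correlations is needed.

\begin{corollary}
In model \eqref{eq:model}, the fixed-sequence procedure has $\dFWER\le\alpha$.
\end{corollary}

\begin{proof}
Condition on $\hat\sigma$ and put $c=\hat\sigma t_1$. Take $f(x)=\one\{|x|\ge c\}/q(c)$ and $a_i(J)=\one\{i=\min J\}$. If a false declaration occurs, the first member of every $J\supseteq W(X)$ has been rejected, so $e_J=1/q(c)$. By Lemma~\ref{lem:evalue}, this has conditional probability at most $q(c)$, whose expectation is $\alpha$.
\end{proof}

\section{A failure under normal marginals}\label{sec:counter}

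Holm's procedure controls the ordinary FWER under any dependence. One might therefore expect Theorem~\ref{thm:holm} to follow from the marginal distributions alone. It does not.

\begin{proposition}
For every $C>0$ there are $\alpha$, $m$ and a random vector with marginals $X_i\sim N(\theta_i,1)$, $\theta_i>0$, for which Holm's procedure with $z$-tests has $\dFWER>C\alpha$.
\end{proposition}

\begin{proof}
Choose $a>0$ with $e^a>2C$, and then choose $m$ with $\sum_{k=2}^{m+1}1/k>e^{2a}$. Define $c_k$ by $q(c_k)=\alpha/k$ for $k\le m+1$. Put $\delta=a/c_1$ and $\theta_j=c_{j+1}-c_1+\delta$. As $\alpha\to0$, every ratio $c_k/c_1$ tends to one, and
\[
\Pr\{X_j\ge c_{j+1}\}=\bar\Phi(c_1-\delta)\sim\frac{\alpha e^a}{2},\qquad
\Pr\{X_j\le-c_1\}=\bar\Phi(c_{j+1}+\delta)\sim\frac{\alpha e^{-a}}{2(j+1)}.
\]
For small $\alpha$, an atomless probability space therefore contains disjoint events $B_1,\dots,B_m$ with
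\[
\Pr(B_j)\le\bar\Phi(c_{j+1}+\delta),\qquad\sum_j\Pr(B_j)=\bar\Phi(c_1-\delta)>C\alpha.
\]
These bounds allow us to define each $X_j$, with its prescribed marginal, so that $X_j\le-c_1$ on $B_j$ and $X_j\ge c_{j+1}$ on $B_k$ for all $k\ne j$. On $B_k$, coordinate $k$ reaches the threshold $c_1$ in absolute value, and the others, in order of index, reach $c_2,\dots,c_m$. Every hypothesis is rejected, and the $k$th sign is wrong.
\end{proof}

\section{Discussion}\label{sec:discussion}

The question in the opening example has an affirmative answer. For any finite family of contrasts in a normal linear model, the signs of the rejections made by Holm's procedure are simultaneously correct with probability at least $1-\alpha$. The same holds for the fixed-sequence procedure. For the FSR, the transfer from type I error control holds for every valid procedure under independent symmetric log-concave noise. It also holds under arbitrary Gaussian dependence for the closed procedures of Section~\ref{sec:online}.

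Three important cases lie outside our proofs.
\begin{enumerate}
\item In weighted Holm procedures and general graphical procedures based on $p$-values, an early rejection may occur at a lower threshold than a later one. The earlier coordinate can then change sign along the segment used in Step 3.
\item Step-down procedures based on the exact distribution of the largest $|T_i|$ use thresholds below Bonferroni's. Lemma~\ref{lem:main} does not give the nominal level for them.
\item If each statistic has its own variance estimate, conditioning on these estimates produces unequal thresholds, and the difficulty in the first case returns.
\end{enumerate}

\begin{thebibliography}{99}\small

\bibitem[Bauer et al.(1986)]{bauer} Bauer, P., Hackl, P., Hommel, G. and Sonnemann, E. (1986). Multiple testing of pairs of one-sided hypotheses. \emph{Metrika} 33.

\bibitem[Benjamini and Yekutieli(2005)]{by} Benjamini, Y. and Yekutieli, D. (2005). False discovery rate-adjusted multiple confidence intervals for selected parameters. \emph{J. Amer. Statist. Assoc.} 100.

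\bibitem[Dobriban(2026)]{dobriban} Dobriban, E. (2026). The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. Preprint.

\bibitem[Finner(1999)]{finner} Finner, H. (1999). Stepwise multiple test procedures and control of directional errors. \emph{Ann. Statist.} 27.

\bibitem[Grandhi et al.(2019)]{ggr} Grandhi, A., Guo, W. and Romano, J. P. (2019). Control of directional errors in fixed sequence multiple testing. \emph{Statist. Sinica} 29.

\bibitem[Guo and Romano(2015)]{guoromano} Guo, W. and Romano, J. P. (2015). On stepwise control of directional errors under independence and some dependence. \emph{J. Statist. Plann. Inference} 163.

\bibitem[Gutmann and Maymin(1987)]{gm} Gutmann, S. and Maymin, Z. (1987). Is the selected population the best? \emph{Ann. Statist.} 15.

\bibitem[Heller and Solari(2024)]{hs} Heller, R. and Solari, A. (2024). Simultaneous directional inference. \emph{J. R. Stat. Soc. B} 86.

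\bibitem[Holm(1979)]{holm} Holm, S. (1979). A simple sequentially rejective multiple test procedure. \emph{Scand. J. Statist.} 6.

\bibitem[Hung and Fithian(2019)]{hf} Hung, K. and Fithian, W. (2019). Rank verification for exponential families. \emph{Ann. Statist.} 47.

\bibitem[Lee et al.(2016)]{lee} Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. \emph{Ann. Statist.} 44.

\bibitem[Lei(2026)]{lei} Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini--Hochberg procedure's FDR? arXiv:2607.14812.

\bibitem[Leung and Tran(2024)]{lt} Leung, D. and Tran, N. (2024). Adaptive procedures for directional false discovery rate control. \emph{Electron. J. Stat.} 18.

\bibitem[Marcus et al.(1976)]{mpg} Marcus, R., Peritz, E. and Gabriel, K. R. (1976). On closed testing procedures with special reference to ordered analysis of variance. \emph{Biometrika} 63.

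\bibitem[Ramdas et al.(2018)]{saffron} Ramdas, A., Zrnic, T., Wainwright, M. and Jordan, M. (2018). SAFFRON: an adaptive algorithm for online control of the false discovery rate. \emph{ICML}.

\bibitem[Shaffer(1980)]{shaffer} Shaffer, J. P. (1980). Control of directional errors with stagewise multiple test procedures. \emph{Ann. Statist.} 8.

\bibitem[Sood(2025)]{sood} Sood, A. (2025). Powerful rank verification for multivariate Gaussian data with any covariance structure. arXiv:2503.01065.

\bibitem[Weinstein and Ramdas(2019)]{wr} Weinstein, A. and Ramdas, A. (2019). Online control of the false coverage rate and false sign rate. arXiv:1905.01059.

\bibitem[Westfall et al.(2013)]{wbt} Westfall, P. H., Bretz, F. and Tobias, R. D. (2013). Directional error rates of closed testing procedures. \emph{Stat. Biopharm. Res.} 5.

\bibitem[Xu et al.(2025)]{closure} Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A. and Goeman, J. (2025). Bringing closure to false discovery rate control: a general principle for multiple testing. Preprint.

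\bibitem[Xu et al.(2026)]{xfr} Xu, Z., Fischer, L. and Ramdas, A. (2026). Improving online FDR procedures via online analogs of e-closure and compound e-values. Preprint.

\bibitem[Zhao et al.(2019)]{zss} Zhao, Q., Small, D. S. and Su, W. (2019). Multiple testing when many $p$-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. \emph{J. Amer. Statist. Assoc.} 114.

\end{thebibliography}

\end{document}
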